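\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The Exact Convergence Exponent of UAV-Enabled\\ Asynchronous Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unmanned aerial vehicle (UAV) can act as the parameter server for federated learning (FL) over widely spread devices. Zhai, Yuan, Wang and Yang bounded the training loss of such a system when the global loss is smooth and strongly convex and the data heterogeneity is bounded. Their bound stalls at a floor that grows at least quadratically with the staleness. We determine the best convergence that their model allows. Let $\kappa$ be the condition number, and let $W$ be the least long-run average time in which the UAV can deliver a model to every device and collect the resulting gradients. With a noiseless uplink, the dimension-free minimax optimality gap after $K$ time slots is $(1-1/\sqrt\kappa)^{(2+o(1))K/W}$, for every device layout and every positive heterogeneity bound. The converse allows randomized, data-dependent trajectories and arbitrary use of stale gradients. For the noisy over-the-air uplink, we give a modulo aggregation scheme that has no error floor and needs no heterogeneity bound. It attains any prescribed fraction below one of the optimal exponent at a finite transmit power that depends on neither the horizon nor the model dimension. At any lower power it still converges linearly, using logarithmically many extra slots per upload.
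\end{abstract}

\section{Introduction}
When edge devices are too far apart to share a base station, federated learning (FL) can be coordinated by an unmanned aerial vehicle acting as the parameter server (UAV-PS). Zhai, Yuan, Wang and Yang \cite{zhai} proposed an asynchronous design in which the UAV-PS aggregates the gradients of nearby devices over the air and updates the model at once. Their main result \cite[Proposition 2]{zhai} concerns an $L$-smooth, $\mu$-strongly convex global loss whose local gradients stay within $\delta$ of the global gradient. It also assumes a staleness bound $S$ and a bound on the gradients along the run, with constants $\alpha_1,\alpha_2$. The estimate contracts only if $\alpha_2<1/(18S^2)$, and its additive term is asymptotically at least $9S^2(\delta^2+\alpha_1)/\mu$. It therefore leaves open whether the optimum can be reached, and how fast.

The literature on asynchronous optimization does not settle this. Under bounded heterogeneity, the guarantees for plain asynchronous stochastic gradient descent in \cite{mish,asgrad} retain a term of order $\delta^2$. Random job assignment \cite{kolo}, rescaled step sizes \cite{rescaled} and stored gradients \cite{iag} remove that term, but these analyses require the \emph{local} losses to be smooth, which \cite{zhai} does not. Local smoothness is also assumed in \cite{fedex}, where models are carried along tours by mobile transporters and sublinear rates are proved.

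For a single device with exact gradients, the answer is known. With $\kappa=L/\mu$, the triple momentum method \cite{tmm} converges with factor $(1-1/\sqrt\kappa)^2$ per gradient, and Drori and Taylor \cite{dt} proved this factor optimal. For several devices, lower bounds are known in terms of the network diameter \cite{scaman}, the dependency graph of the queries \cite{graph} and the computing times \cite{tyurin}. The closest to our setting is due to Even \cite{even}. It assumes only global smoothness and has the form $\exp(-K/(\tau_{\rm hit}\sqrt\kappa))$ for linear-span methods that follow a given Markov chain with hitting time $\tau_{\rm hit}$. These results do not identify the exact exponent for a server that chooses its own route under bounded heterogeneity.

This paper finds that exponent. The contributions are the following.
\begin{itemize}
\item We prove a linear convergence bound with no floor over the noisy uplink of \cite{zhai}, using only the first two of its five assumptions and a bound on the initial distance (Proposition \ref{prop:upper}). The physical model is that of \cite{zhai}, while the update rule and the transceiver are changed.
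\item We prove a converse with the exact constant in the exponent (Proposition \ref{prop:lower}). For every $\delta>0$, a first-order scheme gains the factor $(1-1/\sqrt\kappa)^2$ only once per complete pass through \emph{all} devices, up to a polynomial factor overall. The statement covers every pattern of asynchrony, including local steps and device-to-device links.
\item We deduce that the optimal exponent per slot is
\begin{equation}\label{eq:star}
E^\star=\frac{2}{W}\ln\frac{\sqrt\kappa}{\sqrt\kappa-1},
\end{equation}
where $W$ depends only on the layout, the flight constraints and the computing times. It is attained without noise and approached at finite power (Corollaries \ref{cor:exact} and \ref{cor:noisy}).
\end{itemize}

\textit{Notations:} $\norm{\cdot}$ is the Euclidean norm and $\mathcal N(0,\Sigma)$ is a real Gaussian law. The map $[\,\cdot\,]$ reduces each coordinate modulo $2$ into $[-1,1)$. Throughout,
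\[
s=1/\sqrt\kappa,\qquad \rho=1-s .
\]
The symbols $c_\kappa$ and $C_\kappa$ denote positive constants that depend only on $\kappa$.

\section{System Model}
\subsection{Federated Learning System}
Each of $M$ devices holds a differentiable loss $f_m:\R^D\to\R$, where $D$ is even. The task is to minimize
\[
F(x)=\frac1M\sum_{m=1}^M f_m(x).
\]
Device $m$ evaluates one gradient at a time and needs $c_m\ge1$ slots for it. A gradient at a point received in slot $k$ can thus be uploaded from slot $k+c_m+1$ onward.

\subsection{UAV-Assisted Communication System}
We follow \cite{zhai}. The mission has $K$ slots. The UAV-PS flies at a fixed altitude with speed at most $v_{\max}$ and acceleration at most $a_{\max}$, starting and ending at a dispatch point. Let $t_0$ be a number of slots that suffices to stop, return to the current position, and then pass through it again with any admissible velocity. It depends only on $v_{\max}$, $a_{\max}$ and the slot length.

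The position in slot $k$ determines the set of devices that have a line-of-sight link. We say that these devices are \emph{in contact}. Only they can exchange information with the UAV-PS. The dependence on the position is arbitrary, provided that every device can be reached and that links have length at most some $d_{\max}$. Within a slot, the uplink precedes the downlink. As in \cite{zhai}, the downlink is error-free, an initial model may be distributed before slot $1$, and two real statistics per upload travel over an error-free control link.

The uplink has power gain $g_0/d^2$ at distance $d$, noise power $\delta_n^2$, and average power limit $P_0$ per complex symbol. Suppose that each transmitting device packs a vector $a_m\in\R^D$ into $D/2$ complex symbols and inverts its channel down to the gain at distance $d_{\max}$. After rescaling, the UAV-PS observes
\begin{equation}\label{eq:mac}
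\sum_m a_m+\mathcal N(0,\omega I),\qquad \omega=\frac{\delta_n^2d_{\max}^2}{P_0g_0}.
\end{equation}
The power limit is met if each coordinate of $a_m$ has second moment at most $1$.

\section{Round-Based Over-the-Air FL Framework}
\subsection{Motivation}
Two effects prevent exact convergence in this model. First, local gradients taken at different points need not combine into anything close to a gradient of $F$, because the local losses need not be smooth. Second, linear analog transmission produces noise proportional to the local gradients, and these do not vanish at the optimum. We address the first effect by giving all devices the same point. We address the second by transmitting residues, so that the noise scales with the global gradient.

\subsection{Service Rounds and Depth}
An interval of slots $[k,k']$ is a \emph{service round} if every device $m$ is in contact in two slots $k_m,k_m'\in[k,k']$ with $k_m'>k_m+c_m$. Consecutive rounds may share an endpoint. Let $n(K)$ be the largest number of consecutive rounds on a feasible trajectory of $K$ slots. Joining two trajectories gives $n(K+K'+t_0)\ge n(K)+n(K')$. By Fekete's lemma, the limit
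\[
W=\lim_{K\to\infty}K/n(K)\in[2,\infty)
\]
exists.

We next specify the competing schemes. The \emph{nodes} of a run are its gradient evaluations, together with a final node whose point is the output. Write $\xi'\prec\xi$ if the result of $\xi'$ can reach the party that chooses the point of $\xi$ before the choice is made. The \emph{schedule} records the slots of all contacts and evaluations, and it determines this strict partial order. For a given horizon and number of parties, the number of possible schedules is finite and independent of $D$.

In a \emph{first-order scheme}, once the schedule is given, the point of each node is a measurable function of a random seed and of the gradients returned by its predecessors. The seed includes the channel noise. The schedule itself may depend on the seed and the data in any way. A scheme is \emph{server-directed} if the UAV-PS chooses all the points and the output, as in \cite{zhai}.

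Define recursively, with $\max\varnothing=0$,
\begin{equation}\label{eq:level}
\operatorname{lev}(\xi)=1+\min_{1\le m\le M}\max\{\operatorname{lev}(\xi'):\xi'\prec\xi,\ \xi'\text{ is performed by device }m\}.
\end{equation}
Levels are nondecreasing along $\prec$. The \emph{depth} of a schedule is the level of the output minus one. This description follows the graph oracle model of \cite{graph}, except that the minimum in \eqref{eq:level} counts complete passes instead of the longest path. Service rounds resemble the epochs of \cite{epochs}.

\begin{lemma}\label{lem:depth}
A server-directed run of $K$ slots has depth at most $n(K)+1$.
\end{lemma}
\begin{proof}
Put $T_1=1$. Let $T_{j+1}$ be the first slot for which $[T_j,T_{j+1}]$ is a service round, or $\infty$ if there is none. We claim that points chosen before slot $T_j$ have level at most $j$. This is clear for $j=1$. Suppose that it holds for $j$, and that a point chosen in slot $k$ has level at least $j+2$. By slot $k$, each device has then delivered an evaluation of level at least $j+1$, whose point was sent in slot $T_j$ or later. Hence $[T_j,k]$ is a service round and $k\ge T_{j+1}$. This proves the claim, and the lemma follows from $T_{n(K)+2}=\infty$.
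\end{proof}

\subsection{Over-the-Air Model Aggregation}\label{sec:air}
In round $j=0,1,\dots$, every device receives a point $y_j$ and a scale $A_j$. A shared seed provides a uniformly random orthogonal matrix $U_j$ and a vector $\zeta_j\sim\mathcal N(0,I)$, all independent. Device $m$ transmits
\begin{equation}\label{eq:tx}
a_m=\Big[\frac{\sqrt D\,U_j\nabla f_m(y_j)}{MA_j}\Big]
\end{equation}
over \eqref{eq:mac}. It also reports the single statistic $\ip{\zeta_j}{\nabla f_m(y_j)}$, which replaces the coordinate mean reported in \cite{zhai}. The UAV-PS adds the signals received during the round and obtains $\sum_m a_m+\varepsilon_j$. The noise $\varepsilon_j$ is independent of the inputs, and we let $\nu$ bound its variance per coordinate. A round has at most $M$ upload slots, so $\nu=M\omega$ is admissible. The gradient estimate is
\begin{equation}\label{eq:rx}
\hat g_j=\frac{A_j}{\sqrt D}\,U_j^{\mathsf T}\Big[\sum_m a_m+\varepsilon_j\Big].
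\end{equation}
With $R$ a bound on the initial distance to the optimum, the scales are
\begin{equation}\label{eq:scale}
A_0=\nu^{-1/3}LR,\qquad
A_j=\nu^{-1/3}\big(|\ip{\zeta_{j-1}}{\nabla F(y_{j-1})}|+L\norm{y_j-y_{j-1}}\big).
\end{equation}
They use only information from earlier rounds, so no additional flight is needed. If $A_j=0$, we set $\hat g_j=0$. If $\omega=0$, we use ordinary linear aggregation, which is then exact, and put $\nu=0$.

Computing sums through modulo structure is classical \cite{nazer}. A random rotation followed by modular wrapping with an adaptive scale was used for secure aggregation in \cite{autotune}. The particular rule \eqref{eq:scale} yields a mean-square bound that includes wrapping errors and does not depend on $D$.

\subsection{Overall Framework}
Algorithm \ref{alg} feeds these estimates to the triple momentum method \cite{tmm}, written in the form used in \cite{item}.

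\begin{algorithm}[h]
\caption{Round-based FL with modulo aggregation}\label{alg}
\begin{algorithmic}
\STATE Fix a trajectory with $n$ consecutive service rounds and set $x_0=z_0=0$.
\FOR{$j=0,\dots,n-1$}
\STATE Set $y_j=(2sz_j+\rho x_j)/(1+s)$ and deliver $(y_j,A_j)$ to every device.
\STATE Collect the signals \eqref{eq:tx} and form $\hat g_j$ by \eqref{eq:rx}.
\STATE Set $x_{j+1}=y_j-\hat g_j/L$ and $z_{j+1}=\rho z_j+s(y_j-\hat g_j/\mu)$.
\ENDFOR
\STATE Output $z_n$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\subsection{Assumptions}
\begin{assumption}\label{as1}
The gradient of $F$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as2}
$F$ is $\mu$-strongly convex with $0<\mu<L$, and its minimizer satisfies $\norm{x^\star}\le R$.
\end{assumption}
\begin{assumption}\label{as3}
$\norm{\nabla f_m(x)-\nabla F(x)}\le\delta$ for all $m$ and $x$.
\end{assumption}
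These are Assumptions 1, 2 and 5 of \cite{zhai}, with the initial distance made explicit. The upper bounds do not use Assumption \ref{as3}, whereas the lower bounds hold even under it. We assume no bound on the staleness or on the gradients along the run.

\subsection{Convergence Bound}
We begin with the communication error.
\begin{lemma}\label{lem:air}
Let $B_0=LR$ and $B_j=\norm{\nabla F(y_{j-1})}+L\norm{y_j-y_{j-1}}$ for $j\ge1$. Under Assumptions \ref{as1} and \ref{as2},
\[
\E\norm{\hat g_j-\nabla F(y_j)}^2\le49\,\nu^{1/3}\,\E B_j^2 .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:air}.
\end{proof}
The right-hand side does not involve the local gradients, and it vanishes as the iterates converge. The noise therefore changes the contraction factor but adds no floor.

\begin{proposition}\label{prop:upper}
Under Assumptions \ref{as1} and \ref{as2}, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:upper}
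\E[F(z_n)-F(x^\star)]\le\frac{\kappa LR^2}{2}\Big(\rho+\frac{84\kappa\,\nu^{1/6}}{\rho}\Big)^{2n}.
\end{equation}
With noiseless links that carry arbitrary messages, the bound $\frac12\kappa LR^2\rho^{2n}$ is attainable on every fixed schedule of depth $n$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\begin{remark}
On any schedule feasible in \cite{zhai}, every $2S$ consecutive slots form a service round. Thus \eqref{eq:upper} applies on the same trajectory with $n=\lfloor(K-1)/(2S-1)\rfloor$. For small $\nu$, the floor of \cite[Proposition 2]{zhai} is replaced by decay as $\exp(-\Omega(K/(S\sqrt\kappa)))$.
\end{remark}

\subsection{Matching Converse}
Algorithm \ref{alg} updates once per round. Our main result shows that more frequent updates cannot improve the exponent.

\begin{proposition}\label{prop:lower}
Fix $\delta>0$, a horizon, and integers $Q\ge1$ and $n\ge0$. There is a dimension $D$ with the following property. For every first-order scheme that always makes at most $Q$ evaluations and has depth at most $n$, there are losses satisfying Assumptions \ref{as1}--\ref{as3} on which its output $\hat x$ obeys
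\begin{equation}\label{eq:lower}
\E[F(\hat x)-F(x^\star)]\ge c_\kappa\min\Big\{\mu R^2,\ \frac{\delta^2}{\mu M^2Q(n+1)^3}\Big\}\,\rho^{2n}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}
The proof adds perturbations with zero sum to the local losses, in the spirit of the masks of secure aggregation \cite{secagg}. They conceal each new direction until all $M$ devices have answered at a common point. Bounded masks leak some information. The point of the proof is that this leakage decays at the same geometric rate as the tolerance built into the hard function, so it costs only a polynomial factor.

\section{System Optimization}
\subsection{Problem Formulation}
We now optimize over the trajectory, the device selection, the transceiver and the update rule together. Let
\[
\mathcal E(K)=\sup_D\ \inf_{\text{schemes}}\ \sup_{f_1,\dots,f_M}\E[F(\hat x)-F(x^\star)],
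\]
where the schemes are server-directed and use $K$ slots, and the losses satisfy Assumptions \ref{as1}--\ref{as3} with a fixed $\delta>0$.

\subsection{Optimal Exponent}
\begin{corollary}\label{cor:exact}
If $\omega=0$, then
\[
c_\kappa\min\Big\{\mu R^2,\frac{\delta^2}{\mu M^3K^4}\Big\}\rho^{2n(K)}\le\mathcal E(K)\le\frac{\kappa LR^2}{2}\rho^{2n(K)} .
\]
In particular, $-K^{-1}\ln\mathcal E(K)$ converges to the value $E^\star$ in \eqref{eq:star}. The lower bound holds for every $\omega\ge0$.
\end{corollary}
\begin{proof}
The upper bound is \eqref{eq:upper}. For the lower bound, apply \eqref{eq:lower} with $Q=MK$ and with the depth bound $n(K)+1\le K+1$ from Lemma \ref{lem:depth}.
\end{proof}

\begin{corollary}\label{cor:noisy}
Let $\omega>0$, $\epsilon\in(0,1)$ and $\nu_\epsilon=\big(\epsilon\rho^2/(84\kappa^{3/2})\big)^6$. Put $H=0$ if $M\omega\le\nu_\epsilon$, and otherwise put
\[
H=M(\ell+t_0),\qquad \ell=1+\Big\lceil\frac{\ln(M\omega/\nu_\epsilon)}{\ln(1+1/\omega)}\Big\rceil .
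\]
Then
\[
(1-\epsilon)\frac{W}{W+H}E^\star\le\liminf_{K\to\infty}\frac{-\ln\mathcal E(K)}K\le\limsup_{K\to\infty}\frac{-\ln\mathcal E(K)}K\le E^\star .
\]
\end{corollary}
\begin{proof}
See Appendix \ref{app:noisy}.
\end{proof}

The asymptotic design problem thus separates. At high power, the trajectory should minimize the average length of a service round, whatever the values of $L$, $\mu$ and $\delta>0$. For example, if one hovering point is in contact with all devices, then $W=1+\max_m c_m$, and the slowest device fixes the exponent. For $\delta=0$, the fastest device alone would suffice.

\begin{remark}
The threshold $\nu_\epsilon$ is very conservative, but $H$ depends on it only logarithmically. At a fixed power, the two sides of Corollary \ref{cor:noisy} are close when $\epsilon$ is small and $W\gg H$. We do not determine the exact exponent at a fixed positive noise level. The converse uses a large dimension and rapidly varying local gradients, both of which are allowed in \cite{zhai}. It makes no claim for uniformly smooth local losses, and it permits polynomial gains from asynchrony over short missions.
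\end{remark}

\section{Conclusions}
Under global smoothness, strong convexity and bounded heterogeneity, the error floor of UAV-enabled over-the-air FL can be removed at any transmit power. The best convergence exponent is $\frac2W\ln\frac{\sqrt\kappa}{\sqrt\kappa-1}$ for a noiseless uplink, and this is also its limit as the power grows. No asynchronous update rule at the server and no adaptive trajectory exceeds it. The exact exponent at low power remains open.

\appendices
\section{Proof of Lemma \ref{lem:air}}\label{app:air}
Assume $\nu>0$ and condition on $y_0,\dots,y_j$. These points do not depend on $\zeta_{j-1}$, $U_j$ or $\varepsilon_j$. Smoothness gives $\norm{\nabla F(y_j)}\le B_j$. If $B_j=0$, the error is zero, so let $B_j>0$.

For $j\ge1$, the inner product in \eqref{eq:scale} is distributed as $Z\norm{\nabla F(y_{j-1})}$ with $Z\sim\mathcal N(0,1)$. Hence $\nu^{1/3}A_j\ge B_j\min\{|Z|,1\}$. Together with Minkowski's inequality, this gives
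\begin{equation}\label{eq:A}
\E A_j^2\le\nu^{-2/3}B_j^2,\qquad \Prb(A_j<t)\le\nu^{1/3}t/B_j\quad(t>0).
\end{equation}
Both bounds also hold for $j=0$.

Let $X$ be a coordinate of $\sqrt D\,U_j\nabla F(y_j)$, and let $\varepsilon$ be the same coordinate of $\varepsilon_j$. The variables $X$, $\varepsilon$ and $A_j$ are independent. The moments of the uniform law on a sphere give $\E X^2\le B_j^2$ and $\E X^4\le3B_j^4$, so $\E|X|^3\le\sqrt3B_j^3$.

The decoded value of $X$ is $A_j[X/A_j+\varepsilon]$. If $|X|\le A_j/2$ and $|\varepsilon|<1/2$, no wrapping occurs and the error has size $A_j|\varepsilon|$. In the other cases its size is at most $A_j+|X|\le3\max\{A_j|\varepsilon|,\,|X|\mathbf 1_{\{A_j<2|X|\}}\}$. By \eqref{eq:A}, the mean squared error is at most
\[
9\nu\,\E A_j^2+9\,\E\big[X^2\mathbf 1_{\{A_j<2|X|\}}\big]\le(9+18\sqrt3)\,\nu^{1/3}B_j^2\le49\,\nu^{1/3}B_j^2 .
\]
Finally, $\norm{\hat g_j-\nabla F(y_j)}^2$ is the average of the $D$ squared coordinate errors.

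\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}
We perturb the known potential of the triple momentum method \cite{tmm,item}. Translate and rescale so that $x^\star=0$, $F(x^\star)=0$, $\mu=1$ and $L=\kappa$. Then $x_0=y_0=z_0$ has norm at most $R$. The function $G=F-\frac12\norm{\cdot}^2$ is convex and $\bar\kappa$-smooth, where $\bar\kappa=\kappa-1$. Put
\[
p(y)=\nabla G(y),\qquad w(y)=y-p(y)/\bar\kappa,\qquad \psi(y)=G(y)-\norm{p(y)}^2/(2\bar\kappa).
\]
The standard inequality $G(y')\ge G(y)+\ip{p(y)}{y'-y}+\norm{p(y')-p(y)}^2/(2\bar\kappa)$ for smooth convex functions can be rewritten as
\begin{equation}\label{eq:interp}
\psi(y')\ge\psi(y)+\ip{p(y)}{w(y')-w(y)} .
\end{equation}
Taking $y=0$ shows that $\psi\ge0$.

Write $p_j,w_j,\psi_j$ for the values at $y_j$, and let $e_j=\hat g_j-\nabla F(y_j)$ and $\gamma=1-s^2=s^2\bar\kappa$. The updates become
\begin{equation}\label{eq:upd}
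z_{j+1}=\rho z_j-sp_j-se_j,\qquad
x_{j+1}=\gamma w_j-s^2e_j=\rho^2x_j+s\rho z_j+sz_{j+1}.
\end{equation}
For $j\ge1$, it follows that $\gamma(y_j-\rho^2w_{j-1})=2s\rho z_j-\rho^2s^2e_{j-1}$. Apply \eqref{eq:interp} at $y=y_j$, once with $y'=y_{j-1}$ and weight $\rho^2$, and once with $y'=0$ and weight $1-\rho^2$. This yields
\[
\gamma\psi_j\le\rho^2\gamma\psi_{j-1}+2s\rho\ip{p_j}{z_j}-s^2\norm{p_j}^2-\rho^2s^2\ip{p_j}{e_{j-1}} .
\]
Since $s^2\norm{p_j}\le\norm{y_j}$, we obtain
\begin{equation}\label{eq:pot}
\gamma\psi_j+\norm{\rho z_j-sp_j}^2\le\rho^2\big(\gamma\psi_{j-1}+\norm{z_j}^2+\norm{y_j}\norm{e_{j-1}}\big).
\end{equation}
For $j=0$, using only $y'=0$ bounds the left-hand side by $\rho^2(\norm{y_0}^2+\ip{p_0}{y_0})\le\rho^2V_0^2$, where $V_0=\sqrt\kappa R$.

Let $|X|_2=(\E\norm X^2)^{1/2}$ and $V_j^2=\E[\gamma\psi_{j-1}+\norm{z_j}^2]$ for $j\ge1$, so that $|z_j|_2\le V_j$. With $e_{-1}=0$, \eqref{eq:pot} and Minkowski's inequality give
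\begin{equation}\label{eq:V}
V_{j+1}\le\rho\big(V_j^2+|y_j|_2|e_{j-1}|_2\big)^{1/2}+s|e_j|_2\qquad(j\ge0).
\end{equation}
Put $\beta=42\kappa\nu^{1/6}/\rho$ and $r=\rho+2\beta$. We prove by induction that $V_j\le V_0r^j$ and $|x_j|_2\le2V_0r^j$. Both hold for $j=0$. If they hold up to $j$, then for all $i\le j$ we have $|y_i|_2\le2V_0r^i$, and hence $|B_i|_2\le6\kappa V_0r^i/\rho$. Lemma \ref{lem:air} gives $|e_i|_2\le\beta V_0r^i$. Now \eqref{eq:V} and \eqref{eq:upd} yield
\[
V_{j+1}\le V_0r^j\big(\rho(1+\beta/r)+s\beta\big)\le V_0r^{j+1},\qquad
|x_{j+1}|_2\le V_0r^j(2\rho^2+s\rho+sr)\le2V_0r^{j+1}.
\]
This completes the induction, and \eqref{eq:upper} follows from $F(z_n)\le\frac L2\norm{z_n}^2$.

For the last assertion, let every evaluation of level $i$ use the point $y_{i-1}$ of the exact recursion, and forward all results. Consider a node $\xi$ of level greater than $i$. Among $\xi$ and its predecessors, choose a minimal node of level greater than $i$. By \eqref{eq:level}, it has a predecessor of level exactly $i$ at every device. Thus $\nabla F(y_{i-1})$ is available at $\xi$. Every node can therefore compute its point, and the output node can compute $z_n$.

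\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
We first take $\mu=1$ and $L=\kappa$, and rescale at the end. The global loss is a variant of the Drori--Taylor construction \cite{dt}, written as a smoothed maximum as in \cite{guzman}. Random directions combined with a tolerance around zero are a standard device against randomized methods \cite{ws}.

\subsection{The Global Loss}
Put $N=n+1$, $\lambda=\sqrt\kappa$, $\bar\kappa=\kappa-1$ and
\[
a_j=\Big(\frac{\rho^2N}{N+1}\Big)^{j/2}\ (1\le j\le N),\qquad a_{N+1}=0,\qquad
b=\frac1{(1+s)(1-\rho^2)},\qquad \eta=\frac{\rho^2}{2\lambda(N+1)} .
\]
Note that $\sum_{i\ge j}a_i^2\le a_j^2/(1-\rho^2)$ and $1/(1-\rho^2)=\lambda/(2-s)\le\lambda$.

Let $D=Nd$ with $d$ even, and split the coordinates into $N$ blocks of size $d$. Let $u_j$ be supported on block $j$, with independent uniform entries $\pm1/\sqrt d$. The vectors $u_1,\dots,u_N$ are independent and orthonormal. With $u_{N+1}=0$, define
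\[
x^\star=\sum_{i=1}^Na_iu_i,\qquad g_j=-\sum_{i<j}a_iu_i-\lambda a_ju_j,\qquad
\varphi_j(w)=\ip{g_j}{w}+ba_j^2\quad(1\le j\le N+1),
\]
and $\varphi_0(w)=3\lambda(\norm w-2\sqrt\lambda)$. We have $\norm{x^\star}\le\rho\sqrt\lambda$, $\norm{g_j}\le2\lambda$ and $ba_j^2\le\lambda$.

The Moreau envelope of a finite convex function $\Phi$ is $x\mapsto\min_w\{\Phi(w)+\frac{\bar\kappa}2\norm{w-x}^2\}$. It is convex and $\bar\kappa$-smooth. The minimizer $w$, called the proximal point, is characterized by $\bar\kappa(x-w)\in\partial\Phi(w)$, and $\bar\kappa(x-w)$ is the gradient of the envelope at $x$.

Let $\Phi_j=\max_{0\le i\le j}\varphi_i$. Let $\Phi_j^0$ be the same function with $u_j$ replaced by $0$, so that it depends only on $u_1,\dots,u_{j-1}$. Denote their envelopes by $G_j$ and $G_j^0$. Set
\[
G=G_{N+1},\qquad F=\tfrac12\norm{\cdot}^2+G .
\]
Then $F$ is $\kappa$-smooth and $1$-strongly convex. Put $R_1=7\sqrt\lambda+3\lambda/\bar\kappa$. Call a point $x$ \emph{$j$-blind} if $\norm x>R_1$, or if $|\ip{u_i}{x}|\le\eta a_i$ for all $j\le i\le N$. A $j$-blind point is also $j'$-blind for $j'\ge j$.

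\begin{lemma}\label{lem:hard}
The minimizer of $F$ is $x^\star$. For $1\le j\le N$, every $j$-blind point satisfies $\norm{\nabla G(x)-\nabla G_j^0(x)}^2\le2\kappa a_j^2$. If $j\ge2$ and $x$ is $(j-1)$-blind, then $\nabla G(x)=\nabla G_j^0(x)$.
\end{lemma}
\begin{proof}
Let $w^\star=x^\star/(1-s^2)$, so that $\norm{w^\star}\le\sqrt\lambda$ and $\bar\kappa(x^\star-w^\star)=-x^\star=g_{N+1}$. For $1\le j\le N$,
\[
\ip{g_j-g_{N+1}}{w^\star}=\frac{-\lambda a_j^2+\sum_{i\ge j}a_i^2}{1-s^2}\le\frac{-\lambda+\lambda/(2-s)}{1-s^2}\,a_j^2=-ba_j^2 .
\]
Also $\varphi_0(w^\star)\le-\lambda\le\varphi_{N+1}(w^\star)$. Hence $\varphi_{N+1}$ attains the maximum at $w^\star$, and $w^\star$ is the proximal point of $x^\star$. It follows that $\nabla F(x^\star)=0$.

All the maxima above are $3\lambda$-Lipschitz. If $\norm x>R_1$, each proximal point therefore has norm greater than $7\sqrt\lambda$, where $\varphi_0$ strictly exceeds the affine pieces. All the envelopes then have gradient $3\lambda x/\norm x$, and both remaining claims hold.

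Now suppose that $|\ip{u_i}{x}|\le\eta a_i$ for $i\ge j$, and let $w$ be the proximal point of $x$ for $\Phi_j$. The optimality condition gives
\begin{equation}\label{eq:prox}
w=\theta\Big(x-\frac1{\bar\kappa}\sum_{i=1}^j\alpha_ig_i\Big)\qquad\text{for some }\theta,\alpha_1,\dots,\alpha_j\in[0,1],
\end{equation}
where $\theta$ accounts for $\varphi_0$. For $l>j$,
\[
g_l-g_j=(\lambda-1)a_ju_j-\sum_{j<i<l}a_iu_i-\lambda a_lu_l .
\]
This vector is orthogonal to $g_1,\dots,g_{j-1}$, and its inner product with $g_j$ is $-\lambda(\lambda-1)a_j^2$. Using $\lambda(\lambda-1)/\bar\kappa=1/(1+s)$, we get
\[
\ip{g_l-g_j}{w}\le\Big(\frac{\lambda\eta}{1-\rho^2}+\frac1{1+s}\Big)a_j^2\le b\Big(\frac{\rho^2}{N+1}+1-\rho^2\Big)a_j^2\le b(a_j^2-a_l^2).
\]
Thus $\varphi_l(w)\le\varphi_j(w)$. So $\Phi_{N+1}\ge\Phi_j$ with equality at $w$, and $w$ is also the proximal point for $\Phi_{N+1}$. Hence $\nabla G(x)=\nabla G_j(x)$. For $j<N$, the same estimate holds for $l=j+1$ with $u_{j+1}$ replaced by $0$, and it gives $\nabla G_{j+1}^0(x)=\nabla G_j(x)$. After a shift of the index, this proves the last claim.

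Finally, let $w^0$ be the proximal point of $x$ for $\Phi_j^0$. By \eqref{eq:prox} and its analogue for $w^0$, we have $|\ip{u_j}{w}|\le(\eta+\lambda/\bar\kappa)a_j$ and $|\ip{u_j}{w^0}|\le\eta a_j$. Moreover, $|\Phi_j(v)-\Phi_j^0(v)|\le\lambda a_j|\ip{u_j}{v}|$ for every $v$. Adding the strong convexity inequalities of the two proximal problems gives
\[
\bar\kappa\norm{w-w^0}^2\le(\Phi_j-\Phi_j^0)(w^0)-(\Phi_j-\Phi_j^0)(w)\le\lambda(2\eta+\lambda/\bar\kappa)a_j^2 .
\]
Since $2\lambda\eta\le1$, it follows that $\norm{\nabla G_j(x)-\nabla G_j^0(x)}^2=\bar\kappa^2\norm{w-w^0}^2\le2\kappa a_j^2$.
\end{proof}

\subsection{An Oracle With Independent Masks}
Put
\begin{equation}\label{eq:sigma}
\sigma^2=8\kappa QM^2NR_1^2/\eta^2\le C_\kappa QM^2N^3 .
\end{equation}
Consider the following \emph{ideal oracle}. The first time any device is queried at a point $x$, draw independent vectors $v_1(x),\dots,v_M(x)\sim\mathcal N(0,\sigma^2I/D)$. The answer of device $m$ at $x$ is
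\begin{equation}\label{eq:ideal}
x+\nabla G(x)+v_m(x)-\frac1M\sum_{i=1}^Mv_i(x).
\end{equation}
Fix a schedule of depth at most $n$. Its \emph{forced run} applies the maps that the scheme assigns to this schedule, whether or not the scheme would have selected it. Maps are extended by zero where they are undefined. Discard the evaluations that do not precede the output. All remaining levels are at most $N$. Call a node $\xi$ \emph{good} if its point $x_\xi$ is $\operatorname{lev}(\xi)$-blind.

\begin{lemma}\label{lem:blind}
In a forced run with the ideal oracle, all nodes are good except with probability at most
\[
\sqrt2\,(Q+1)N\exp\big(-d\eta^2a_N^2/(8R_1^2)\big).
\]
\end{lemma}
\begin{proof}
Fix a node $\xi$ and an index $j$ with $\operatorname{lev}(\xi)\le j\le N$. Let $\mathcal A$ be the event that $\norm{x_\xi}\le R_1$ and $|\ip{u_j}{x_\xi}|>\eta a_j$. Let $\mathcal G$ be the event that all predecessors of $\xi$ are good. By \eqref{eq:level}, there is a device $m_0$ all of whose evaluations preceding $\xi$ have level at most $j-1$. We compare the run of the predecessors of $\xi$ with two auxiliary experiments.

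In experiment $0$, replace $G$ by $G_j^0$ in \eqref{eq:ideal}. Then $x_\xi$ is independent of $u_j$, and Hoeffding's inequality gives
\[
\Prb_0(\mathcal A)\le2\exp\big(-d\eta^2a_j^2/(2R_1^2)\big).
\]

Let $\Delta(x)=\nabla G(x)-\nabla G_j^0(x)$ if $x$ is $j$-blind, and $\Delta(x)=0$ otherwise. Experiment $1$ is experiment $0$ with $v_{m_0}(x)$ replaced by $v_{m_0}(x)-M\Delta(x)$. This adds $\Delta(x)$ to the answer of each device $m\ne m_0$, and it adds $-(M-1)\Delta(x)$ to the answer of $m_0$.

At a good predecessor performed by $m\ne m_0$, the point is $j$-blind, so the answer agrees with \eqref{eq:ideal}. At a good predecessor performed by $m_0$, the point is $(j-1)$-blind. Lemma \ref{lem:hard} then gives $\nabla G=\nabla G_j^0$ and $\Delta=0$, so the answers again agree. Running both experiments with the same Gaussian vectors shows that $\Prb(\mathcal A\cap\mathcal G)\le\Prb_1(\mathcal A)$.

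Given the seed and $u_1,\dots,u_N$, experiments $1$ and $0$ differ by at most $Q$ successive shifts of Gaussian means. Each shift is determined before the corresponding vector is drawn, and by Lemma \ref{lem:hard} its squared norm is at most $2\kappa M^2a_j^2$. Shifting $\mathcal N(0,\sigma^2I/D)$ by a vector $t$ gives a likelihood ratio with second moment $\exp(D\norm t^2/\sigma^2)$. By successive conditioning and \eqref{eq:sigma}, the overall likelihood ratio $\Lambda$ satisfies
\[
\E_0\Lambda^2\le\exp\big(2\kappa QM^2Nd\,a_j^2/\sigma^2\big)=\exp\big(d\eta^2a_j^2/(4R_1^2)\big).
\]
The Cauchy--Schwarz inequality now gives
\[
\Prb_1(\mathcal A)\le\big(\Prb_0(\mathcal A)\,\E_0\Lambda^2\big)^{1/2}\le\sqrt2\exp\big(-d\eta^2a_j^2/(8R_1^2)\big).
\]
If some node is not good, a minimal such node realizes $\mathcal A\cap\mathcal G$ for some $j$. A union bound over $\xi$ and $j$ finishes the proof.
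\end{proof}

\subsection{Realizing the Masks by Local Losses}
Let $J$ be the number of possible schedules. Choose $d$ so large that the bound in Lemma \ref{lem:blind} and the quantity $QM\,\Prb(\norm v>2\sigma)$, for $v\sim\mathcal N(0,\sigma^2I/D)$, are each at most $1/(8J)$. This choice does not depend on the scheme.

An ideal forced run queries finitely many distinct points, so their minimum separation is positive. Choose a side length so small that, for each schedule, two distinct queried points lie within one cube diameter of each other with probability at most $1/(8J)$. Tile $\R^D$ by cubes of this side, with an independent uniform shift.

Put $\epsilon_0=1/(8JQ(M+1))$. For each cube $C$, let $\chi_C$ be a translate of one fixed smooth function with values in $[0,1]$. It is supported in the interior of $C$ and equals $1$ on an open \emph{core} that fills a fraction $1-\epsilon_0$ of $C$. Let $T$ be a triangle wave with smoothly rounded corners such that $|T|\le1$, $|T'|\le1$, and $|T'|=1$ on a fraction at least $1-\epsilon_0$ of each period. Choose $t>0$ with $t\sup\norm{\nabla\chi_C}\le\sigma$.

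For each pair $(m,C)$, independently draw a uniform phase $\theta_{m,C}$ and a vector $v_{m,C}\sim\mathcal N(0,\sigma^2I/D)$. Replace the vector by $0$ if its norm exceeds $2\sigma$. Define
\[
h_m(x)=\sum_C t\,\chi_C(x)\,T\big(\ip{v_{m,C}}{x}/t+\theta_{m,C}\big),\qquad
f_m=F+h_m-\frac1M\sum_{i=1}^Mh_i .
\]
The $f_m$ are continuously differentiable and their average is $F$. Since $\norm{\nabla h_m}\le3\sigma$, we have $\norm{\nabla f_m-\nabla F}\le6\sigma$ everywhere.

Consider a query in the core of a cube that has not been queried before. There, $\nabla h_m$ equals $v_{m,C}$ times a value of $T'$. Because the phase is uniform, this value is independent of $v_{m,C}$, and it is $\pm1$ except with probability $\epsilon_0$. By symmetry of the Gaussian law, $\nabla h_m$ is within total variation distance $\epsilon_0+\Prb(\norm v>2\sigma)$ of a fresh ideal mask, independently over $m$.

For each value of the shift, we may therefore couple the real and ideal forced runs query by query. They agree unless two distinct ideal points share a cube, an ideal point misses the cores, or the coupling of a mask fails. The ideal run is independent of the shift, so these events have total probability at most
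\[
\frac1{8J}+Q\epsilon_0+QM\big(\epsilon_0+\Prb(\norm v>2\sigma)\big)\le\frac3{8J}.
\]
Together with Lemma \ref{lem:blind}, the output of each real forced run is $N$-blind except with probability $1/(2J)$. The actual output equals the output of one of at most $J$ forced runs. It is therefore $N$-blind with probability at least $1/2$, however the schedule is selected.

\subsection{Completion of the Proof}
We have $\ip{u_N}{x^\star}=a_N$, $\eta\le1/2$ and $R_1-\norm{x^\star}\ge1$. Every $N$-blind point is thus at distance at least $a_N/2$ from $x^\star$. Strong convexity and $a_N^2\ge\rho^{2N}/\mathrm e$ give
\[
\E[F(\hat x)-F(x^\star)]\ge\rho^{2N}/(16\mathrm e).
\]
This is an average over the random losses, so it holds for at least one realization of them.

To restore the parameters, replace $f_m(x)$ by $\mu\tau^2f_m(x/\tau)$, where $\tau=\min\{R/\sqrt\lambda,\ \delta/(6\mu\sigma)\}$. The new losses satisfy Assumptions \ref{as1}--\ref{as3}. Since $\tau$ does not depend on the scheme, a scheme for the rescaled problem induces one for the normalized problem. The gap is multiplied by $\mu\tau^2$, and \eqref{eq:sigma} gives \eqref{eq:lower}.

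\section{Proof of Corollary \ref{cor:noisy}}\label{app:noisy}
The last inequality follows from Corollary \ref{cor:exact}. If $\nu\le\nu_\epsilon$, the base in \eqref{eq:upper} is at most $\rho(1+\epsilon s)$. Since $\ln(1/\rho)\ge s$, this is at most $\rho^{1-\epsilon}$. This proves the first inequality when $M\omega\le\nu_\epsilon$.

Otherwise, give each upload $\ell$ exclusive slots and use Schalkwijk--Kailath feedback \cite{sk}, as follows. In the first slot the device sends \eqref{eq:tx}, which leaves an error $\mathcal N(0,\omega I)$ independent of the input. Suppose that the current error is $\mathcal N(0,\upsilon I)$. The device learns this error from the downlink and transmits it divided by $\sqrt\upsilon$, which meets the power limit. The UAV-PS subtracts its linear least-squares estimate of the error. The new error is again Gaussian and independent of the input, with variance $\upsilon\omega/(1+\omega)$ per coordinate. Hence Section \ref{sec:air} applies with
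\[
\nu=M\omega(1+1/\omega)^{-(\ell-1)}\le\nu_\epsilon .
\]

Take a trajectory of $K'$ slots with $n(K')$ rounds. Before each upload, insert a stop of $\ell$ slots at the upload position. Each stop costs at most $\ell+t_0$ slots and shortens no computing interval. The new trajectory completes $n(K')$ rounds in at most $K'+Hn(K')=(W+H+o(1))\,n(K')$ slots. Choose the largest $K'$ for which it fits within $K-t_0$ slots, and spend the remaining time at the dispatch point. Then $n(K')=(1+o(1))K/(W+H)$, and \eqref{eq:upper} gives the first inequality.

\begin{thebibliography}{99}
\bibitem{zhai} Z. Zhai, X. Yuan, X. Wang, and H. Yang, ``UAV-enabled asynchronous federated learning,'' arXiv:2403.06653, 2024.
\bibitem{mish} K. Mishchenko, F. Bach, M. Even, and B. Woodworth, ``Asynchronous SGD beats minibatch SGD under arbitrary delays,'' arXiv:2206.07638, 2022.
\bibitem{asgrad} R. Islamov, M. Safaryan, and D. Alistarh, ``AsGrad: A sharp unified analysis of asynchronous-SGD algorithms,'' arXiv:2310.20452, 2023.
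\bibitem{kolo} A. Koloskova, S. U. Stich, and M. Jaggi, ``Sharper convergence guarantees for asynchronous SGD for distributed and federated learning,'' arXiv:2206.08307, 2022.
\bibitem{rescaled} A. Mahran, A. Maranjyan, and P. Richt\'arik, ``Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity,'' arXiv:2605.13434, 2026.
\bibitem{iag} M. G\"urb\"uzbalaban, A. Ozdaglar, and P. A. Parrilo, ``On the convergence rate of incremental aggregated gradient algorithms,'' \emph{SIAM J. Optim.}, 2017.
\bibitem{fedex} J. Bian, C. Shen, and J. Xu, ``Federated learning via indirect server-client communications,'' arXiv:2302.07323, 2023.
\bibitem{tmm} B. Van Scoy, R. A. Freeman, and K. M. Lynch, ``The fastest known globally convergent first-order method for minimizing strongly convex functions,'' \emph{IEEE Control Syst. Lett.}, 2018.
\bibitem{dt} Y. Drori and A. Taylor, ``On the oracle complexity of smooth strongly convex minimization,'' \emph{J. Complexity}, 2022.
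\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{graph} B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, ``Graph oracle models, lower bounds, and gaps for parallel stochastic optimization,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{tyurin} A. Tyurin and P. Richt\'arik, ``Optimal time complexities of parallel stochastic optimization methods under a fixed computation model,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{even} M. Even, ``Stochastic gradient descent under Markovian sampling schemes,'' in \emph{Proc. ICML}, 2023, arXiv:2302.14428.
\bibitem{epochs} K. Mishchenko, F. Iutzeler, J. Malick, and M.-R. Amini, ``A delay-tolerant proximal-gradient algorithm for distributed learning,'' in \emph{Proc. ICML}, 2018.
\bibitem{nazer} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, 2007.
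\bibitem{autotune} K. Bonawitz, F. Salehi, J. Kone\v{c}n\'y, B. McMahan, and M. Gruteser, ``Federated learning with autotuned communication-efficient secure aggregation,'' in \emph{Proc. Asilomar Conf.}, 2019.
\bibitem{item} A. Taylor and Y. Drori, ``An optimal gradient method for smooth strongly convex minimization,'' \emph{Math. Program.}, 2023.
\bibitem{secagg} K. Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{Proc. ACM CCS}, 2017.
\bibitem{guzman} C. Guzm\'an and A. Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{J. Complexity}, 2015.
\bibitem{ws} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{Proc. NeurIPS}, 2016.
\bibitem{sk} J. P. M. Schalkwijk and T. Kailath, ``A coding scheme for additive noise channels with feedback, Part I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, 1966.
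\end{thebibliography}
\end{document}
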